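# A Minimax Oracle Inequality for High-Dimensional Dynamic Quantile Forecasting of Regenerative Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies check loss minimization over a possibly misspecified vector autoregression for Value-at-Risk with $N$ series and $T$ observations. The coefficient matrices have bounded absolute column sums, below one for the feedback matrix. The data are assumed to regenerate, with cycle moments of order $k>1$ that are bounded on average across series. For a fixed number of shape parameters and $\log N\le T$, the expected out-of-sample excess risk is at most of order $(\log(2N)/T)^{\min\{1/2,\,1-1/k\}}$. For the unrestricted class, no forecasting rule has a better worst-case rate. The previous guarantee for that class was of order $\sqrt{N\log T/T}$, held $N$ fixed, and required more than $2N^2$ moments. The hidden Markov processes for which it was verified satisfy the present assumptions. For stationary $\beta$-mixing data with two moments, a version of the bound holds with an additional block-length factor.

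**Keywords:** Dynamic quantiles, oracle inequality, high dimension, heavy tails, regeneration.

**JEL:** C14, C32, C53, C55.

## 1 Introduction

Monitoring macroeconomic or financial risk requires tail forecasts for many series at once. The vector autoregression for Value-at-Risk (VFV) of White, Kim and Manganelli (2015) extends the CAViaR recursion of Engle and Manganelli (2004) by letting each quantile respond to the past of every series. With $N$ series this takes about $2N^2$ parameters. It is natural to ask how large $N$ can be before estimation error ruins the forecasts.

Llorens-Terrazas (2022), henceforth LT, gave an answer that does not require correct specification. His Theorem 1 bounds the out-of-sample excess risk of the check loss minimizer by a multiple of $\sqrt{p\log T/(NT)}$, where $p$ is the number of parameters. The bound holds for large $T$ with probability $1-(1+o(1))/\log T$. Both $N$ and $p$ are fixed, and more than $p+2$ moments are required. For the unrestricted class $p\ge 2N^2+N$, so the bound is of order $\sqrt{N\log T/T}$, and a panel of 24 countries would need more than 1178 moments.

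This paper determines the optimal rate for the same estimator and the same measure of risk. It keeps LT's column-sum constraints on the coefficient matrices. It assumes that the data split into independent cycles, with a moment of order $k>1$ that is bounded on average across series. When $\log N\le T$ and the number of shape parameters is fixed, the expected excess risk is at most of order
$$\left(\frac{\log(2N)}{T}\right)^{\min\{1/2,\;1-1/k\}} .$$

Under these assumptions the result improves on LT in four ways. First, dimension enters through $\log N$, with no penalty, eigenvalue condition or restriction on contemporaneous dependence. Second, two cycle moments give the square-root rate however many coefficients are estimated, and the estimator does not truncate the data. Third, the factor $\log T$ disappears, and the inequality holds for every sample size and confidence level, simultaneously over quantile levels. Fourth, a lower bound valid for all forecasting rules shows that the rate is optimal for the unrestricted class, for every $k>1$.

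Regeneration follows from the primitive assumptions that LT places on the data, even when they are weakened to any number of moments above two. No claim is made here under his high-level $\alpha$-mixing condition alone. The cycle moments stay bounded as $N$ grows when serial dependence is driven by a fixed hidden Markov chain, but they need not do so in general. A separate theorem therefore treats stationary $\beta$-mixing panels, at the cost of a block-length factor.

The main obstacle in the proof is that the forecasts remember the whole past, so the losses do not regenerate when the data do. Cutting the memory after $\log T$ lags and blocking would bring back a logarithm. The argument has three ingredients instead. The loss process is approximated by martingales, and the future enters the correction term only through one scalar per equation. After symmetrization, the martingale increments are dominated by a Euclidean distance that does not depend on the random signs, which allows a Gaussian comparison. Finally, the column-sum constraint makes all equations share one budget for each input, so large observations are averaged across series rather than maximized.

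Three lines of work are closely related.

**Learning with recursive forecasts.** LT builds on the univariate analysis of Brownlees and Llorens-Terrazas (2024), which has rate $\sqrt{p\log T/T}$ and also needs more moments as $p$ grows. Alquier, Li and Wintenberger (2013) prove oracle inequalities for weakly dependent series under losses that include the check loss. Petreczky, Al Ahdab and Leth (2026) treat state-space predictors when the data come from a linear system with sub-Gaussian noise.

**High-dimensional prediction.** For independent data and a single response, $\sqrt{\log N/T}$ is the familiar rate of $\ell_1$-constrained prediction (Tsybakov, 2003; Greenshtein and Ritov, 2004; Kakade, Sridharan and Tewari, 2008). For time series, Kock and Callot (2015), Wong, Li and Tewari (2020) and Wang and Tsay (2023) obtain logarithmic dependence on dimension. They use finitely many lags, sparsity and conditions on the covariance matrix, with either exponential-type tails or truncated data. Wang, Li, Xiao, Xu and Zhang (2024) bound the excess absolute-error risk of a truncated-loss estimator with at most two moments. Their bound for vector autoregressions is polynomial in the dimension.

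**Empirical processes under dependence.** The cycle decomposition and the length-weighted norm used below come from Levental (1988) and Bertail and Portier (2019); see also Banerjee and Alquier (2026). The martingale approximation is that of Gordin (1969), and the truncation follows Fuk and Nagaev (1971). The symmetrization is that of Rakhlin, Sridharan and Tewari (2015), whose general contraction inequality carries logarithmic factors. The Gaussian comparison rests on Talagrand (1987) and Dirksen (2015). The contribution here is a combination of these tools that loses no logarithm for high-dimensional forecasts with infinite memory.

**Outline of the paper.** Section 2 defines the forecasts and the estimator. Section 3 states the results, and Section 4 reduces the main theorem to three propositions. Section 5 draws the consequences for Growth-at-Risk panels, and Section 6 concludes. The appendices contain the proofs.

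## 2 Methodology

**Notation.** For a vector, $\|x\|_r$ is the $\ell_r$ norm. For a matrix, $\|A\|_1$ is the largest absolute column sum. Write $\|X\|_{L_r}=(\mathbb E|X|^r)^{1/r}$, let $I(\cdot)$ be the indicator function, and let $\mathbf 1$ be the vector of $N$ ones. The letter $C$ denotes numerical constants, and $C_k$ constants that depend on $k$. The letter $K$ denotes constants that depend only on the quantities $k,\sigma,\gamma,\overline A,\overline B$ introduced below. All may change from line to line.

For $X\ge0$ and $\delta\in(0,1)$, the expected shortfall is
$$\mathrm{ES}_\delta(X)=\inf_{x\in\mathbb R}\{x+\delta^{-1}\mathbb E(X-x)_+\}.$$
It equals the average of the quantiles of $X$ above level $1-\delta$, and it is monotone, positively homogeneous and subadditive (Rockafellar and Uryasev, 2002). Hence $\mathbb EX\le \mathrm{ES}_\delta(X)$ and $\Pr(X>\mathrm{ES}_\delta(X))\le\delta$. The inequalities of Jensen and Hölder give, for any $\sigma$-algebra $\mathcal G$ and $r\ge1$,
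$$\mathrm{ES}_\delta(\mathbb E[X|\mathcal G])\le \mathrm{ES}_\delta(X)\le\delta^{-1/r}\|X\|_{L_r}. \tag{1}$$

### 2.1 The class of forecasts

Let $\{Y_t\}_{t\ge0}$ take values in $\mathbb R^N$. Starting from a fixed $f_{\theta0}=f_0$, the forecasts are
$$f_{\theta t}=\omega+As_\lambda(Y_{t-1})+Bf_{\theta\,t-1}. \tag{2}$$
Here $s_\lambda:\mathbb R^N\to\mathbb R^N$ is a measurable transformation with shape parameter $\lambda\in\Theta_\lambda\subset\mathbb R^{p_\lambda}$, and $\theta=(\omega,A,B,\lambda)$ ranges over a compact set $\Theta$. The true conditional quantiles need not satisfy (2).

### 2.2 Loss function

Let $\rho_\tau(u)=u(\tau-I(u<0))$ and $\varphi_\tau(c,u)=\rho_\tau(c-u)-\rho_\tau(c)$. For a vector of levels $\tau\in[0,1]^N$, put
$$\ell_t(\theta,\tau)=\frac1N\sum_{i=1}^N\varphi_{\tau_i}(Y_{it},f_{\theta it}).$$
This is the average check loss minus a term that is free of $\theta$. The subtraction changes neither minimizers nor differences of risks.

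### 2.3 Estimation

The estimator $\hat\theta_{T,\tau}$ is any minimizer over $\Theta$ of $R_T(\theta,\tau)=T^{-1}\sum_{t=1}^T\ell_t(\theta,\tau)$.

## 3 Theory

### 3.1 Framework

**Conditional risk.** Fix $\gamma>0$ and let $M=\lceil\gamma T\rceil$. As in LT, performance is measured by
$$R(\theta,\tau)=\mathbb E\Big[\frac1M\sum_{t=T+1}^{T+M}\ell_t(\theta,\tau)\,\Big|\,Y_0,\dots,Y_T\Big]. \tag{3}$$
The quantity to be bounded is
$$\mathcal E_T=\sup\Big\{R(\hat\theta_{T,\tau},\tau)-\inf_\Theta R(\theta,\tau)\Big\},$$
where the supremum is over all $\tau\in[0,1]^N$ and all minimizers $\hat\theta_{T,\tau}$.

**Condition 1 (Moments and regeneration).**

*(i) There are $\overline A>0$ and $\overline B\in(0,1)$ such that, throughout $\Theta$,*
$$\|A\|_1\le\overline A,\qquad\|B\|_1\le\overline B,\qquad\|\omega\|_1\vee\|f_0\|_1\le N\overline A .$$

*(ii) The set $\Theta_\lambda$ lies in the unit $\ell_1$ ball. There are measurable functions $d_l:\mathbb R^N\to[1,\infty)$, $l\le N$, such that the coordinates of $s_\lambda$ satisfy*
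$$|s_{\lambda l}(y)|\le d_l(y),\qquad|s_{\lambda l}(y)-s_{\dot\lambda l}(y)|\le d_l(y)\|\lambda-\dot\lambda\|_1 .$$

*(iii) Possibly on an enlarged probability space, there are random times $-1=e_{-1}<e_0<e_1<\cdots$ with the following property. With $\mathcal C_b=\{e_{b-1}+1,\dots,e_b\}$, the cycles $\xi_b=(Y_t)_{t\in\mathcal C_b}$ are independent for $b\ge0$ and identically distributed for $b\ge1$.*

*(iv) Let $L_b=e_b-e_{b-1}$ and $V_{bl}=\big(L_b\sum_{t\in\mathcal C_b}d_l(Y_t)^2\big)^{1/2}$. For some $k>1$ and $\sigma<\infty$,*
$$\frac1N\sum_{l=1}^Nv_l\le\sigma,\qquad\text{where } v_l=\|V_{0l}\|_{L_k}\vee\|V_{1l}\|_{L_k}.$$

The matrix bounds in (i) are those of LT, and $A$ may now be singular. The unit ball in (ii) is a normalization. For componentwise transformations such as absolute values and asymmetric slopes, $d_l(y)$ is a multiple of $1+|y_l|$. For i.i.d. data one can take $L_b=1$, and (iv) then asks for $k$ moments of an average series. The forecaster does not need to know the cycles, $k$ or $\sigma$.

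### 3.2 Assumptions

The following primitive assumption is sufficient for parts (iii) and (iv) of Condition 1.

**Data generating process.** Let $H_t\in\mathbb R^{p_h}$ and
$$Y_t=g_y(H_t,\epsilon_{Yt}),\qquad H_t=g_{h1}(H_{t-1})+g_{h2}(H_{t-1})\epsilon_{Ht}.$$
The functions are measurable. The i.i.d. sequences $\{\epsilon_{Yt}\}_{t\ge0}$ and $\{\epsilon_{Ht}\}_{t\ge1}$ are independent of each other and of $H_0$.

**A.1.** *For some $k_0>1$:*

*(i) The functions $g_{h1},g_{h2}$ are locally bounded and $\inf_h|\det g_{h2}(h)|>0$. As $\|h\|_1\to\infty$, $\|g_{h1}(h)\|_1\le(a_h+o(1))\|h\|_1$ and $\|g_{h2}(h)\|_1\le(b_h+o(1))\|h\|_1$.*

*(ii) The innovation $\epsilon_{Ht}$ has $k_0$ moments and a density bounded away from zero on compact sets, and $\mathbb E(a_h+b_h\|\epsilon_{Ht}\|_1)^{k_0}<1$. The initial state has the stationary law, or any law with $k_0$ moments.*

*(iii) For all $h$, $\|d_l(g_y(h,\epsilon_{Yt}))\|_{L_{k_0}}\le c_l(1+\|h\|_1)$, where $N^{-1}\sum_lc_l\le\bar c$.*

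Proposition 4 in Appendix B shows that A.1 gives Condition 1(iii)–(iv) for every $k\in(1,k_0)$. The resulting $\sigma$ depends only on $k$, $k_0$, $\bar c$ and the law of the hidden chain.

For $\delta\in(0,1)$ and $n\ge1$, define
$$\Lambda=\log(2N)+p_\lambda+\log\frac1\delta,\qquad \psi_n=\Big(\frac\Lambda n\Big)^{1/2}+\Big(\frac\Lambda n\Big)^{1-1/k}+\frac{1}{\delta^{1/k}\,n^{1-1/k}} .$$

**Theorem 1.** *Suppose Condition 1 holds. There is a constant $K$, depending only on $k,\sigma,\gamma,\overline A,\overline B$, such that for all $N,T\ge1$ and $\delta\in(0,1)$,*
$$\mathrm{ES}_\delta(\mathcal E_T)\le K\psi_T .$$
*In particular, with probability at least $1-\delta$,*
$$R(\hat\theta_{T,\tau},\tau)\le\inf_\Theta R(\theta,\tau)+K\psi_T\qquad\text{for all }\tau\in[0,1]^N .$$
*If $\log N+p_\lambda\le T$, then*
$$\mathbb E\,\mathcal E_T\le K\Big(\frac{\log(2N)+p_\lambda}{T}\Big)^{\min\{1/2,\;1-1/k\}} .$$

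The only term of $\psi_T$ that is polynomial in $1/\delta$ contains no dimension factor. When $k>2$, it is at most $T^{-1/2}$ for all $\delta\ge T^{1-k/2}$.

The theorem is sharper than LT's even for fixed $N$. After rescaling $\lambda$, his Assumption A.2 gives Condition 1(i)–(ii) with $d_l(y)$ a multiple of $1+\|y\|_1$. His location-scale model is then a special case of A.1. (Its two noise sequences are read as independent, and its growth bounds on the observation equation with $1+\|h\|_1$ in place of $\|h\|_1$.) The choices $\delta=1/2$, $\delta=1/\log T$ and $\delta=T^{1-k/2}$ give the following.

**Corollary 1.** *Fix $N$ and $\Theta$, and suppose Condition 1(i)–(ii) and A.1 hold with $k_0>2$. Let $2<k<k_0$. Then $\mathbb E\,\mathcal E_T=O(T^{-1/2})$. Moreover, $\mathcal E_T=O(\sqrt{\log\log T/T})$ with probability at least $1-1/\log T$, and $\mathcal E_T=O(\sqrt{\log T/T})$ with probability at least $1-T^{1-k/2}$.*

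The next result shows that the rate in Theorem 1 cannot be improved. A *forecasting rule* $\hat f$ is any sequence of measurable functions $\hat f_t(Y_0,\dots,Y_{t-1})$. It may lie outside (2), and it may be refitted at every date. Its risk $R(\hat f,\tau)$ is defined as in (3).

**Theorem 2.** *Fix $k>1$, $\gamma>0$ and a level $\tau\in(0,1)$ common to all series. Let $s(y)=y$ or $s(y)=(|y_l|)_{l\le N}$, and let $d_l(y)=1+|y_l|$. There are $\sigma=\sigma(k)$ and $c=c(k,\tau,\gamma)>0$ such that the following holds for every $T\ge1$ and every forecasting rule.*

*(i) Suppose $N\ge4$ and $\Theta$ contains every $\theta$ with $\omega=0$, $B=0$ and $\|A\|_1\le1$. Then some stationary, 1-dependent process satisfying Condition 1(iii)–(iv) has*
$$\mathbb E\Big[R(\hat f,\tau)-\inf_\Theta R(\theta,\tau)\Big]\ge c\Big(1\wedge\frac{\log N}T\Big)^{\min\{1/2,\;1-1/k\}} .$$

*(ii) Suppose $N\ge1$ and the class contains the two constant forecasts $0$ and $\mathbf 1$. Then the same expectation is at least $c/\sqrt T$ for some i.i.d. process satisfying Condition 1(iii)–(iv).*

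Thus, for the unrestricted class, consistency uniformly over such processes is possible exactly when $\log N=o(T)$. Two cycle moments are both necessary and sufficient for the square-root rate.

### 3.3 Additional Discussion

Condition 1 asks the whole panel to regenerate at once. If every series has its own persistent component, the cycles can be very long and $\sigma$ can grow rapidly with $N$. Mixing coefficients are better suited to that case. Let $\beta(q)$ be the supremum over $s$ of the absolute regularity coefficient between $(Y_t)_{t\le s}$ and $(Y_t)_{t\ge s+q}$.

**Theorem 3.** *Suppose Condition 1(i)–(ii) holds, $\{Y_t\}$ is stationary, and $N^{-1}\sum_l\|d_l(Y_0)\|_{L_2}\le\sigma$. For every integer $1\le q\le T$,*
$$\mathbb E\,\mathcal E_T\le K\Big\{\sqrt{\frac{q(\log(2N)+p_\lambda)}T}+\sqrt{\beta(q)}+\overline B^{\,q}\Big\},$$
*where $K$ depends only on $\sigma,\gamma,\overline A,\overline B$.*

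Suppose, for instance, that $\beta(q)$ decays at a fixed geometric rate with a prefactor polynomial in $N$, and that $p_\lambda$ is fixed. Taking $q$ of order $\log(NT)$, when this is at most $T$, gives the rate $\sqrt{\log(2N)\log(NT)/T}$. Whether the second logarithm is necessary is not settled here.

## 4 Sketch of proof of Theorem 1

The theorem follows from three propositions, which are proved in full in Appendix A.

**Step 1: Basic inequality.** The in-sample and out-of-sample errors can both be expressed through partial sums of the loss.

**Proposition 1.** *Let $\overline R(\theta,\tau)$ be any bounded nonrandom function, and let $Z_n=\sup_{\theta,\tau}|\sum_{t=1}^n(\ell_t(\theta,\tau)-\overline R(\theta,\tau))|$. Then*
$$\mathcal E_T\le\frac{2Z_T}T+\frac2M\,\mathbb E[Z_T+Z_{T+M}\,|\,Y_0,\dots,Y_T].$$

**Step 2: Martingale approximation.** Let $x_t(\lambda)=(s_\lambda(Y_t)',\mathbf 1')'\in\mathbb R^{2N}$. For the constant inputs set $d_{N+l}=1$, $V_{b,N+l}=L_b$ and $v_{N+l}=v_l$. Then $\|V_{bl}\|_{L_k}\le v_l$ for all $l\le2N$. Solving (2) gives
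$$f_{\theta t}=B^tf_0+\sum_{j=1}^tW_jx_{t-j}(\lambda),\qquad W_j=B^{j-1}\,[\,A,\ \omega\mathbf 1'/N\,]. \tag{4}$$
The sequence $W=(W_j)_{j\ge1}$ belongs to
$$\mathcal W=\{W:\ W_j\in\mathbb R^{N\times2N},\ \|W_j\|_1\le\overline A\,\overline B^{\,j-1}\text{ for all }j\}.$$

Equation $i$ depends on $(W,\lambda)$ through the array $y^i$ with entries $y^i_j(t)=(W_jx_t(\lambda))_i$. For any real array $y=(y_j(t))$, put
$$\Delta_b(y)=\sum_{j\ge1}\ \sum_{b'=(b-j)\vee0}^b\ \sum_{t\in\mathcal C_{b'}}|y_j(t)| .$$
Write $[c]_U=(c\wedge U)\vee(-U)$.

A family $F_{ib}(y,c,\tau)$, with $i\le N$, $1\le b\le n$, $c\in\mathbb R$ and $\tau\in[0,1]$, is called *admissible* if it has the following properties. Each $F_{ib}$ is a measurable function of $\xi_0,\dots,\xi_b$, of the entries of $y$ dated up to $e_b$, and of $(c,\tau)$. It is affine in $\tau$, vanishes at $y=0$, and satisfies
$$\begin{aligned}|F_{ib}(y,c,\tau)-F_{ib}(\dot y,c,\tau)|&\le\Delta_b(y-\dot y),\\ |F_{ib}(y,c,\tau)-F_{ib}(y,\dot c,\tau)|&\le|[c]_U-[\dot c]_U|\quad\text{whenever }U\ge\Delta_b(y).\end{aligned} \tag{5}$$
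With $\mathbb E_b=\mathbb E[\,\cdot\,|\xi_0,\dots,\xi_b]$, define
$$Z(F)=\sup\Big|\frac1N\sum_{i=1}^N\sum_{b=1}^n\big\{F_{ib}(y^i,c_i,\tau_i)-\mathbb E_{b-1}F_{ib}(y^i,c_i,\tau_i)\big\}\Big| .$$
The supremum is over $W\in\mathcal W$, $\lambda\in\Theta_\lambda$, $c\in\mathbb R^N$ and $\tau\in[0,1]^N$.

**Proposition 2.** *Suppose Condition 1 holds, and let $D_b=N^{-1}\sum_{l\le2N}V_{bl}$. There is a bounded nonrandom function $\overline R$ such that, for every $n\ge1$ and three admissible families $F^1,F^2,F^3$ depending on $n$,*
$$Z_n\le K\Big\{Z(F^1)+Z(F^2)+Z(F^3)+\max_{0\le b\le n}D_b\Big\}.$$

**Step 3: Concentration inequality.** The logarithmic dependence on $N$ comes from the next bound.

**Proposition 3.** *Suppose Condition 1 holds. Every admissible family satisfies*
$$\mathrm{ES}_\delta(Z(F))\le K_0\,\sigma\,n\psi_n,$$
*where $K_0$ depends only on $k,\overline A,\overline B$.*

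*Proof of Theorem 1.* Since $\|D_b\|_{L_k}\le2\sigma$, inequality (1) gives $\mathrm{ES}_\delta(\max_{b\le n}D_b)\le2\sigma((n+1)/\delta)^{1/k}$. Propositions 2 and 3 then give $\mathrm{ES}_\delta(Z_n)\le Kn\psi_n$ for all $n$. Apply Proposition 1 and (1), using $\psi_{T+M}\le\psi_T$ and $T/M\le1/\gamma$. The bound in expectation follows from the case $\delta=1/2$. ∎

## 5 Application to Growth-at-Risk panels

**Unrestricted spillovers.** Suppose growth rates follow the factor model
$$Y_{it}=\beta_i'H_t+\varsigma_i(H_t)\epsilon_{it},$$
where $H_t$ is a fixed chain satisfying A.1(i)–(ii) with $k_0>2$. Let $\|\beta_i\|_\infty$, $\sup_h|\varsigma_i(h)|/(1+\|h\|_1)$ and $\|\epsilon_{it}\|_{L_{k_0}}$ be bounded uniformly in $i$. The shock vectors are i.i.d. over time and independent of the chain, with arbitrary dependence across countries.

For the absolute value or asymmetric slope transformation, A.1(iii) holds with $\bar c$ free of $N$. The VFV with all spillover coefficients estimated, subject to Condition 1(i), therefore has expected excess risk $O(\sqrt{\log(2N)/T})$.

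**Pooled specifications.** The specifications in LT's empirical exercise have diagonal $A$ and $B$ and a componentwise transformation. For such a class, suppose Condition 1 holds with $|\omega_i|\vee|f_{0i}|\le\overline A$ and $v_i\le\sigma$ for each $i$, and with $d_i$ depending only on $y_i$.

Propositions 2 and 3 then apply to each series separately, with $N=1$. Averaging the centering functions makes $Z_n$ at most the average of the $N$ univariate suprema. Hence Theorem 1 holds with $\log2$ in place of $\log(2N)$. For $k\ge2$ and fixed $p_\lambda$, the rate is $T^{-1/2}$ uniformly in $N$.

By Theorem 2(ii), this rate cannot be improved even for a class of two forecasts. Treating $NT$ as the effective sample size, as the form of LT's bound suggests, requires additional restrictions on cross-sectional dependence.

## 6 Concluding Remarks

Under column-sum constraints and regeneration, ordinary check loss minimization attains the minimax rate for the unrestricted VFV at every cycle moment order above one. The cost of estimating all spillovers is logarithmic in the number of series. Two questions remain open: the sharp rate under mixing alone, and the sharp dependence on $\overline B$ as it approaches one.

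## A Proofs

### A.1 Two tools

The first lemma combines the Azuma–Hoeffding inequality, Theorem 3.2 of Dirksen (2015), and the majorizing measure theorem of Talagrand (1987). For a subset $\mathcal T$ of a separable Hilbert space, let $\mathsf w(\mathcal T)=\mathbb E\sup_{z\in\mathcal T}\langle g,z\rangle$ be its Gaussian width, where $g$ is the isonormal process.

**Lemma A.1.** *Let $X(z)=\sum_bm_b(z)$ for $z\in\mathcal T$, where the $m_b(z)$ are martingale differences for a common filtration on a finite probability space. Suppose $\sum_b\|m_b(z)-m_b(\dot z)\|_{L_\infty}^2\le\|z-\dot z\|^2$, and $X(z_0)=0$ for some $z_0\in\mathcal T$. Then, for $u\ge1$,*
$$\Pr\Big(\sup_{\mathcal T}|X|>C\{\mathsf w(\mathcal T)+u\operatorname{diam}\mathcal T\}\Big)\le e^{-u^2/2}.$$

**Lemma A.2.** *Let $Q=\sum_bX_b$ be a finite sum of independent nonnegative variables.*

*(i) If $X_b\le\kappa$ for all $b$, then $\Pr(Q>2\mathbb EQ+\kappa u)\le e^{-u}$ for $u\ge0$.*

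*(ii) For $k>1$, $\mathrm{ES}_\delta(Q)\le2\mathbb EQ+C_k\delta^{-1/k}(\sum_b\mathbb EX_b^k)^{1/k}$.*

*Proof.* Convexity gives $\mathbb Ee^{Q/\kappa}\le\exp\{(e-1)\mathbb EQ/\kappa\}$, and (i) follows from Markov's inequality.

For (ii), let $\kappa=(\sum_b\mathbb EX_b^k)^{1/k}$. Write $Q=Q'+Q''$, where $Q'$ collects the terms that do not exceed $\kappa$. By (i), $\|(Q'-2\mathbb EQ)_+\|_{L_k}\le C_k\kappa$. Also $\mathbb EQ''\le\kappa$. The inequality of Rosenthal (1970) for nonnegative summands gives $\|Q''\|_{L_k}\le C_k(\mathbb EQ''+\kappa)$. Now apply (1). ∎

### A.2 Main Result

*Proof of Proposition 1.* Because $\hat\theta_{T,\tau}$ minimizes $R_T$,
$$\mathcal E_T\le2\sup|R_T-\overline R|+2\sup|R-\overline R| .$$
The first supremum equals $Z_T/T$. The centered sum over $T<t\le T+M$ is a difference of two partial sums, so its absolute value is at most $Z_T+Z_{T+M}$. Taking conditional expectations bounds the second supremum. ∎

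*Proof of Proposition 2.* The function $\varphi_\tau(c,u)$ is affine in $\tau$, positively homogeneous in $(c,u)$, 1-Lipschitz in $u$, and zero at $u=0$. Its derivative in $c$ is $I(c<0)-I(c<u)$ almost everywhere. Consequently
$$|\varphi_\tau(c,u)-\varphi_\tau(\dot c,u)|\le|[c]_U-[\dot c]_U|\qquad\text{for }U\ge|u|. \tag{6}$$
Directly from the definition,
$$\varphi_\tau(c,u+\dot u)=\varphi_\tau(c,u)+\varphi_\tau(c-u,\dot u). \tag{7}$$

*The three families.* Let $I_b=I(e_{b-1}<n)$, which is determined by $\xi_0,\dots,\xi_{b-1}$. Define
$$\begin{aligned}F^1_{ib}&=I_b\sum_{t\in\mathcal C_b}\varphi_\tau\Big(Y_{it},\sum_{j=1}^ty_j(t-j)\Big),\\ F^2_{ib}&=I_b\,\varphi_\tau\Big(c,\sum_{j=1}^{e_b+1}y_j(e_b+1-j)\Big),\\ F^3_{ib}&=I_b\sum_{t\in\mathcal C_b}y_1(t).\end{aligned}$$
Every cycle has length at least one. For each $j$, the dates at which $y_j$ is evaluated are therefore distinct and lie in cycles $b-j,\dots,b$. Together with (6), this shows that the three families are admissible.

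*Size of a cycle.* Fix $(\theta,\tau)$ and let $W$ be as in (4). Let $g_t$ be the loss $\ell_t$ computed without the term $B^tf_0$. Then $\sum_{t\ge1}|\ell_t-g_t|\le\overline A/(1-\overline B)$.

By Cauchy–Schwarz, $N^{-1}\sum_{t\in\mathcal C_b}\|x_t\|_1\le D_b$, and also $D_b\ge L_b\ge1$. Hence
$$\sum_{t\in\mathcal C_b}|g_t|\le\overline A\sum_{j\ge1}\overline B^{\,j-1}\sum_{b'=(b-j)\vee0}^bD_{b'} . \tag{8}$$
Put $G_b=\sum_{t\in\mathcal C_b}g_t$.

*The correction term.* The contribution of cycles $0,\dots,b$ to the forecast for date $e_b+j$ is
$$u_{bj}=\sum_{m=0}^{e_b}W_{j+m}x_{e_b-m},\qquad\text{with }\ N^{-1}\|u_{bj}\|_1\le K\overline B^{\,j-1}\max_{b'\le b}D_{b'} .$$

Concatenate fresh independent copies of $\xi_1$ into a sequence $\tilde Y_1,\tilde Y_2,\dots$, with inputs $\tilde x_j$. Put
$$\tilde f_j=\sum_{m=1}^{j-1}W_m\tilde x_{j-m},\qquad\tilde c_j=\tilde Y_j-\tilde f_j .$$
Let $\mu_h$ be the expected total loss of $\tilde f$ over the $h$th fresh cycle. The argument for (8) gives $|\mu_h|\le K$.

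Given $\xi_0,\dots,\xi_b$, the later cycles and their forecasts are distributed as the fresh cycles with forecasts $\tilde f_j+u_{bj}$. By (7),
$$\Psi_b:=\sum_{h\ge1}(\mathbb E_bG_{b+h}-\mu_h)=\sum_{j\ge1}\tilde{\mathbb E}\,\frac1N\sum_{i=1}^N\varphi_{\tau_i}\big(\tilde c_{ij},(u_{bj})_i\big), \tag{9}$$
where $\tilde{\mathbb E}$ integrates over the fresh cycles only. In both series the absolute values of the terms sum to at most $K\max_{b'\le b}D_{b'}$, which is integrable.

Apply the tower property to the partial sums of the first series. This gives
$$\mathbb E_{b-1}(G_b+\Psi_b)-\Psi_{b-1}=\lim_{h\to\infty}\mu_h,$$
and shows in particular that the limit exists. Define $\overline R=\lim_h\mu_h/\mathbb EL_1$. It does not depend on $n$, and $|\overline R|\le K$. For $b\ge1$,
$$G_b-\overline RL_b=(G_b-\mathbb E_{b-1}G_b)+(\Psi_b-\mathbb E_{b-1}\Psi_b)-\overline R(L_b-\mathbb EL_1)+(\Psi_{b-1}-\Psi_b). \tag{10}$$

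*Summation.* Let $\nu=\min\{b\ge0:e_b\ge n\}$. Then $\nu\le n$, and $I_b=1$ exactly when $b\le\nu$. Multiply (10) by $I_b$ and sum over $1\le b\le n$.

The first term contributes at most $Z(F^1)$ in absolute value. The third contributes at most $|\overline R|Z(F^3)/\overline A$, as is seen by choosing $W_1=\overline A[0,\mathbf I]$ in the supremum. The fourth telescopes and contributes at most $K\max_{b\le n}D_b$.

For the second term, define $W^{(j)}_m=\overline B^{\,1-j}W_{j+m-1}$. Each sequence $W^{(j)}$ belongs to $\mathcal W$. By homogeneity,
$$I_b\,\varphi_{\tau_i}\big(\tilde c_{ij},(u_{bj})_i\big)=\overline B^{\,j-1}F^2_{ib}\big(y^i(W^{(j)},\lambda),\ \overline B^{\,1-j}\tilde c_{ij},\ \tau_i\big).$$
The vector $\tilde c_j$ is independent of the data and does not depend on $b$. It is therefore covered by the supremum over $c$ in $Z(F^2)$. By (9) and Fubini's theorem, the second term contributes at most $Z(F^2)/(1-\overline B)$.

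Finally, $\sum_{t=1}^n(g_t-\overline R)$ and $\sum_{b=1}^\nu(G_b-\overline RL_b)$ differ only by terms dated in $\mathcal C_0$ or $\mathcal C_\nu$. By (8), these total at most $K\max_{b\le n}D_b$. All the bounds are uniform in $(\theta,\tau)$. ∎

*Proof of Proposition 3.* In this proof $K_0$ denotes constants that depend only on $k,\overline A,\overline B$.

*(a) Symmetrization.* For $0\le b\le n$, take two copies $\xi_b^+,\xi_b^-$ of $\xi_b$ and a uniform random sign $\varepsilon_b$, all independent. Realize the data as $\xi_b=\xi_b^{\varepsilon_b}$. The unselected cycles form an independent copy of the data.

Let $F_{ib}^\pm$ be the value of $F_{ib}$ on the cycles $\xi_0,\dots,\xi_{b-1},\xi_b^\pm$, and put
$$X_i(y,c,\tau)=\sum_{b=1}^n\varepsilon_b\{F^+_{ib}(y,c,\tau)-F^-_{ib}(y,c,\tau)\}.$$
For $y=y^i$, the conditional mean of $F_{ib}^{-\varepsilon_b}$ given the data is $\mathbb E_{b-1}F_{ib}$. Hence $Z(F)\le\mathbb E[Z^*|\xi_0,\dots,\xi_n]$, where
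$$Z^*=\sup\frac1N\sum_i|X_i(y^i,c_i,\tau_i)| .$$
By (1), it suffices to bound $\mathrm{ES}_\delta(Z^*)$.

Let $\mathcal G$ be generated by all the $\xi_b^\pm$, and call the positions in these $2(n+1)$ cycles *sites*. From now on an array $y$ has an entry $y_j(s)$ for each lag $j$ and site $s$, and is read along whichever cycles are in use. For a function $z$ of the sites, let $|z|_b$ be the sum of $|z(s)|$ over the sites of both $\xi_b^+$ and $\xi_b^-$. Put
$$\Delta_b^*(y)=\sum_{j\ge1}\sum_{b'=(b-j)\vee0}^b|y_j|_{b'} .$$
For every choice of signs, (5) holds for $F_{ib}^\pm$ with $\Delta_b^*$ in place of $\Delta_b$. The essential point is that $\Delta_b^*$ does not depend on the signs.

*(b) Truncation.* Regard the input $x_l(\lambda)$ and its envelope $d_l$ as functions of the sites. Let $\kappa_l=v_l(n/\Lambda)^{1/k}$. Obtain $\hat x_l(\lambda)$ and $\hat d_l$ by setting these functions to zero on every cycle with $V_{bl}^\pm>\kappa_l$. Let $\hat y^i$ be the array built from the truncated inputs.

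The sum of $d_l$ over a cycle is at most $V_{bl}^\pm$. By (5) and the column-sum constraint,
$$\frac1N\sum_i|X_i(y^i,c_i,\tau_i)-X_i(\hat y^i,c_i,\tau_i)|\le\frac2N\sum_{i,b}\Delta_b^*(y^i-\hat y^i)\le\frac{2\overline A}N\sum_{j\ge1}(j+1)\overline B^{\,j-1}\sum_{l\le2N}Q_l,$$
where $Q_l=\sum_{b,\pm}V_{bl}^\pm I(V_{bl}^\pm>\kappa_l)$. Now
$$\mathbb EQ_l\le4nv_l^k\kappa_l^{1-k}=4nv_l(\Lambda/n)^{1-1/k},$$
so Lemma A.2(ii) gives $\mathrm{ES}_\delta(Q_l)\le C_kv_ln\psi_n$. By subadditivity, truncation costs at most $K_0\sigma n\psi_n$ in expected shortfall.

*(c) A common budget for the equations.* Condition on $\mathcal G$. Let $L(s)$ be the length of the cycle containing site $s$, and define the Euclidean norm
$$\|z\|^2=\sum_sL(s)z(s)^2 .$$
By Cauchy–Schwarz, $\sum_b|z|_b^2\le2\|z\|^2$. Put
$$a_l=\kappa_l+\|\hat d_l\|,\qquad\mathcal X=\{\pm\hat x_l(\lambda)/a_l:\ l\le2N,\ \lambda\in\Theta_\lambda\}.$$
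By Condition 1(ii), $\mathcal X$ lies in the unit ball and has an $\epsilon$-net of at most $4N(1+2/\epsilon)^{p_\lambda}$ points. Dudley's entropy bound shows that $\Gamma=\sup_{z\in\mathcal X}\langle g,z\rangle$ satisfies $\|\Gamma\|_{L_2}\le C\sqrt\Lambda$.

Let $\mathcal B(\varrho)$ be the set of arrays such that $y_j\in w_j\operatorname{conv}\mathcal X$ for some weights $w_j\ge0$ with $\sum_j(j+1)^3w_j\le\varrho$. The array $\hat y^i$ admits the weights $w_{ij}=\sum_l|(W_j)_{il}|a_l$, and
$$\frac1N\sum_i\sum_j(j+1)^3w_{ij}\le\varrho_0:=\overline A\sum_{j\ge1}(j+1)^3\overline B^{\,j-1}\cdot\frac1N\sum_{l\le2N}a_l .$$
Rounding up, $\hat y^i\in\mathcal B(q_i\varrho_0)$ for integers $1\le q_i\le N$ with $\sum_iq_i\le2N$. Since $X_i$ is affine in $\tau$,
$$\sup\frac1N\sum_i|X_i(\hat y^i,c_i,\tau_i)|\le2\varrho_0\zeta,\qquad\zeta=\max_{\substack{i,q\le N\\ \tau\in\{0,1\}}}\ \sup_{y\in\mathcal B(q\varrho_0),\,c\in\mathbb R}\frac{|X_i(y,c,\tau)|}{q\varrho_0}. \tag{11}$$

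*(d) Gaussian comparison.* Fix $i$, $\tau$ and $\varrho=q\varrho_0$. Give arrays the Hilbert norm $\|y\|_*^2=\sum_j(j+1)^4\|y_j\|^2$. By the inequalities of Minkowski and Cauchy–Schwarz,
$$\Big(\sum_b\Delta_b^*(y)^2\Big)^{1/2}\le\sqrt2\sum_j(j+1)\|y_j\|\le2\|y\|_* . \tag{12}$$
The set $\mathcal B(\varrho)$ has radius at most $\varrho$ in this norm. With independent copies $\Gamma_j$ of $\Gamma$, its width satisfies
$$\mathsf w(\mathcal B(\varrho))\le\varrho\,\mathbb E\sup_j\frac{\Gamma_j}{j+1}\le\varrho\Big(\sum_j\frac{\mathbb E\Gamma_j^2}{(j+1)^2}\Big)^{1/2}\le C\varrho\sqrt\Lambda .$$

Next consider the scalar $c$. Let $\bar d=\max_l\hat d_l/a_l$, so that $\|\bar d\|^2\le2N$. Every $y\in\mathcal B(\varrho)$ is dominated entrywise by the array $\bar y_j=\varrho(j+1)^{-3}\bar d$. Put $U_b=\Delta_b^*(\bar y)$. By (12), $\sum_bU_b^2\le9\varrho^2N$. By (5), it suffices to consider $|c|\le\max_bU_b$.

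The curve $\chi(c)=([c]_{U_b})_{b\le n}$ is continuous, and each of its coordinates is nondecreasing. For $c\le c'\le c''$ it follows that
$$\|\chi(c'')-\chi(c)\|_2^2\ge\|\chi(c'')-\chi(c')\|_2^2+\|\chi(c')-\chi(c)\|_2^2 . \tag{13}$$
The squared distance between its endpoints is at most $36\varrho^2N$. Cut the range of $c$ each time the curve reaches distance $\varrho$ from the previous cut. By (13), this produces at most $36N+1$ intervals.

Let $\mathcal J$ be one of them, with left endpoint $c_0$, and put $\vartheta(c)=\|\chi(c)-\chi(c_0)\|_2^2\in[0,\varrho^2]$. By (13),
$$\|\chi(c)-\chi(\dot c)\|_2^2\le|\vartheta(c)-\vartheta(\dot c)|\qquad\text{on }\mathcal J .$$
The Sudakov–Fernique comparison with Brownian motion on $[0,\varrho^2]$ gives $\mathsf w(\chi(\mathcal J))\le\varrho$.

Given $\mathcal G$, the sum $X_i$ is a martingale in the signs. On $\mathcal B(\varrho)\times\mathcal J$, the $b$th martingale difference of $X_i(y,c,\tau)-X_i(\dot y,\dot c,\tau)$ is bounded by
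$$2\Delta_b^*(y-\dot y)+2|\chi_b(c)-\chi_b(\dot c)| .$$
Also $X_i(0,c,\tau)=0$. By (12), Lemma A.1 applies to a constant multiple of $X_i$ on $\mathcal B(\varrho)\times\chi(\mathcal J)$. It gives
$$\Pr\Big(\sup_{\mathcal B(\varrho)\times\mathcal J}|X_i|>C\varrho(\sqrt\Lambda+u)\,\Big|\,\mathcal G\Big)\le e^{-u^2/2},\qquad u\ge1 .$$
There are at most $74N^3$ choices of $(i,q,\tau,\mathcal J)$. A union bound and integration of the tail yield
$$\mathbb E[\zeta^r|\mathcal G]^{1/r}\le C(\sqrt\Lambda+\sqrt r),\qquad r\ge1 . \tag{14}$$

*(e) Removing the conditioning.* Take $r=1+\log(1/\delta)$, so that $r\le C\Lambda$ and $\delta^{-1/r}\le e$. Since $\varrho_0$ is $\mathcal G$-measurable, (1) and (14) give
$$\mathrm{ES}_\delta(\varrho_0\zeta)\le C\sqrt\Lambda\,\|\varrho_0\|_{L_r}.$$

The variable $\|\hat d_l\|^2=\sum_{b,\pm}(V_{bl}^\pm)^2I(V_{bl}^\pm\le\kappa_l)$ is a sum of independent terms bounded by $\kappa_l^2$. Each term has mean at most $v_l^2$ if $k\ge2$, and at most $v_l^k\kappa_l^{2-k}=\kappa_l^2\Lambda/n$ if $k<2$. Lemma A.2(i) gives $\|a_l\|_{L_r}\le C(\sqrt n\,v_l+\sqrt\Lambda\,\kappa_l)$. Therefore
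$$\sqrt\Lambda\,\|a_l\|_{L_r}\le Cv_l\big\{\sqrt{n\Lambda}+n(\Lambda/n)^{1-1/k}\big\}\le Cv_ln\psi_n .$$
Averaging over $l$ bounds the expected shortfall of (11) by $K_0\sigma n\psi_n$. Together with (b), this proves the claim. ∎

### A.3 Lower Bounds

*Proof of Theorem 2.* Let $n=T+M\le(2+\gamma)T$.

Both parts use the following fact. Suppose $Y\in\{0,1\}$ has $\Pr(Y=0)=\tau+\eta(1-2z)$, where $z\in\{0,1\}$ and $\eta>0$. The expected check loss has slope $\eta(1-2z)$ on $[0,1]$, and clipping a forecast to $[0,1]$ can only reduce the loss. Hence, with $\bar f$ the clipped value of $f$,
$$\mathbb E\rho_\tau(Y-f)-\mathbb E\rho_\tau(Y-z)\ge\eta|\bar f-z| . \tag{15}$$

*(i) Construction.* Let $m=\lfloor N/2\rfloor\ge2$ and $u=1\wedge(\log m/n)$. Set
$$(\varpi,\eta)=\begin{cases}\big((1-\tau)/2,\ \tau(1-\tau)\sqrt u/4\big)&\text{if }k\ge2,\\ \big((1-\tau)u/2,\ \tau(1-\tau)/4\big)&\text{if }k<2,\end{cases}\qquad a=\varpi^{-1/k}.$$
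For $t\ge-1$ and $i\le m$, take independent variables $J_t\sim\mathrm{Bernoulli}(\varpi)$, $z_{it}\sim\mathrm{Bernoulli}(1/2)$ and $U_{it}$ uniform on $[0,1]$. For a permutation $\pi$ of $\{1,\dots,m\}$, define
$$Y_{it}=aJ_tz_{it},\qquad Y_{m+i,t}=aJ_{t-1}\,I\big(U_{it}>\tau+\eta(1-2z_{\pi(i),t-1})\big).$$
If $N$ is odd, the last series is zero. The process is stationary and 1-dependent.

End a cycle at every $t\ge0$ with $J_t=0$. This gives Condition 1(iii), with $\Pr(L_b=j)=\varpi^{j-1}(1-\varpi)$. A cycle is identically zero unless $L_b\ge2$, or $b=0$ and $J_{-1}=1$. Since $\varpi\le1/2$, it follows that $\mathbb EV_{bl}^k\le C_k(1+a^k\varpi)=2C_k$. So Condition 1(iv) holds with $\sigma$ depending only on $k$.

*Reduction to guessing.* The class contains the forecast that predicts $Y_{m+i,t}$ by $Y_{\pi(i),t-1}$ and every other series by zero. Zero is a conditional $\tau$-quantile of those other series, because $1-\varpi/2\ge\tau$. When $J_{t-1}=0$, the forecast of $Y_{m+i,t}$ is exact.

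Draw $\pi$ uniformly, and fix $T<t\le n$. Let $\bar f_i$ be $\hat f_{m+i,t}/a$ clipped to $[0,1]$. By (15), the expected excess loss over this forecast at date $t$ is at least
$$\frac{\varpi a\eta}N\sum_{i=1}^m\mathbb E\big[\,|\bar f_i-z_{\pi(i),t-1}|\ \big|\ J_{t-1}=1\big]. \tag{16}$$

Let $\mathcal D$ consist of all $J_s,z_{is}$ with $s\le t-2$ and all $Y_{m+i,s}$ with $0\le s\le t-1$. The forecast $\hat f_t$ is a function of $\mathcal D$ and of $(J_{t-1},z_{\cdot,t-1})$. The latter pair is independent of $(\pi,\mathcal D)$.

Put $p_{il}=\Pr(\pi(i)=l|\mathcal D)$. Since $|\bar f-z|=\frac12-\frac12(2\bar f-1)(2z-1)$, the $i$th expectation in (16) is at least
$$\frac12-\frac12\,\mathbb E\Big|\sum_lp_{il}(2z_{l,t-1}-1)\Big|\ge\frac12-\frac12\Big(\mathbb E\sum_lp_{il}^2\Big)^{1/2}. \tag{17}$$

*Information bound.* Compare the law of $\mathcal D$ given $\pi$ with its law when $\eta=0$. The divergence of $\mathrm{Bernoulli}(\tau\pm\eta)$ from $\mathrm{Bernoulli}(\tau)$ is at most $\eta^2/(\tau(1-\tau))$. The mutual information therefore satisfies
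$$\mathcal I(\pi;\mathcal D)\le\frac{nm\varpi\eta^2}{\tau(1-\tau)}\le\frac{m\log m}{128}.$$

Let $\pi'$ be a fresh draw from the posterior of $\pi$, and let $S$ count the indices at which $\pi$ and $\pi'$ agree. Then $\mathbb ES=\mathbb E\sum_{i,l}p_{il}^2$.

If $\pi$ and $\pi'$ were independent, $S$ would be the number of fixed points of a uniform permutation. Its factorial moments would be at most one, so the mean of $x^S$ would be at most $e^{x-1}$ for $x\ge1$. Take $x=\sqrt m$. The Donsker–Varadhan and data processing inequalities give
$$\mathbb ES\le\frac{\mathcal I(\pi;\mathcal D)+\sqrt m-1}{\frac12\log m}\le\frac m{64}+\sqrt m\le0.81\,m .$$

By Jensen's inequality, the average of (17) over $i$ is at least $1/20$. So (16) is at least $(m/N)\varpi^{1-1/k}\eta/20$, which has the claimed order. Average over $t$ and choose the worst $\pi$.

*(ii)* Let all $N$ series equal a single i.i.d. binary sequence with $\Pr(Y_{it}=0)=\tau\pm\eta$, where $\eta=\tau(1-\tau)/(4\sqrt n)$. Cycles have length one and $V_{bl}\le2$.

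By Pinsker's inequality, applied twice against the case $\eta=0$, the two laws of the first $n$ observations are within $1/2$ in total variation. By (15), for each series and each out-of-sample date, the two expected excess losses sum to at least
$$\eta\,(\mathbb E_+\bar f+1-\mathbb E_-\bar f)\ge\eta/2 .$$
After averaging over series and dates, one of the two processes has expected excess risk at least $\eta/4$. ∎

### A.4 Mixing Data

*Proof of Theorem 3.* The argument combines Proposition 3 with blocking as in Yu (1994). For $t\ge q$, let $g_t^q$ be the loss of the forecast $\sum_{j\le q}W_jx_{t-j}$, and put $\overline R=\mathbb Eg_q^q$. By (4),
$$\mathbb E\sup|\ell_t-g_t^q|\le K\overline B^{\,q}\quad(t\ge q),\qquad\mathbb E\sup|\ell_t|+\sup|\overline R|\le K\quad(t\ge1).$$

Fix $n\ge T$ and divide $\{q,\dots,n\}$ into blocks of $q$ consecutive dates. Fewer than $2q$ dates in $\{1,\dots,n\}$ are left over. They contribute at most $Kq\le K\sqrt{qn}$ to $\mathbb EZ_n$.

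The sum of $g_t^q$ over a block depends on a window of $2q$ observations. Group the blocks by their index modulo three. Within a group, the windows are at least $q$ dates apart. The coupling lemma of Berbee (1979), applied successively, replaces them by i.i.d. windows with the same marginal law, each differing from the original with probability at most $\beta(q)$. The supremum of the absolute block sum has $L_2$ norm at most $Kq$. By Cauchy–Schwarz, the replacements cost at most $Kn\sqrt{\beta(q)}$ in total.

Treat the i.i.d. windows of one group as cycles $\xi_1,\xi_2,\dots$, and add one more independent copy as $\xi_0$. They satisfy Condition 1 with $k=2$ and with $2q\sigma$ in place of $\sigma$. Let $F_{ib}$ be the sum of $\varphi_\tau(Y_{it},\sum_{j\le q}y_j(t-j))$ over the second half of cycle $b$. This family is admissible.

Proposition 3, with $\delta=1/2$ and at most $n/q$ cycles, bounds the expected supremum of the centered sum by $K\sqrt{qn(\log(2N)+p_\lambda)}$. Altogether,
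$$\mathbb EZ_n\le K\Big\{\sqrt{qn(\log(2N)+p_\lambda)}+n\sqrt{\beta(q)}+n\overline B^{\,q}\Big\}.$$
Proposition 1 completes the proof. ∎

## B Verification of Condition 1

**Proposition 4.** *Suppose A.1 holds and $1<k<k_0$. Then Condition 1(iii)–(iv) holds, with $\sigma$ equal to $\bar c$ times a constant that depends only on $k$, $k_0$ and the law of $\{H_t\}$.*

*Proof.* Let $P$ be the transition kernel of $\{H_t\}$, and let $\mathcal V(h)=1+\|h\|_1^{k_0}$.

*Drift.* For small $\epsilon>0$, dominated convergence gives $\mathbb E(a_h+\epsilon+(b_h+\epsilon)\|\epsilon_{Ht}\|_1)^{k_0}<1$. By A.1(i), there are then $\alpha\in(0,1)$, $b_0>0$ and a closed ball $\mathcal S$ such that
$$P\mathcal V\le\alpha\mathcal V+b_0I_{\mathcal S}.$$
Thus $\sup_t\mathbb E\mathcal V(H_t)<\infty$ from any initial law that integrates $\mathcal V$. The stationary law is one of these (Meyn and Tweedie, 1993, Ch. 14).

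*Regeneration.* On $\mathcal S$, the functions $g_{h1}$, $g_{h2}$ and $g_{h2}^{-1}$ are bounded. The transition density is therefore bounded away from zero on $\mathcal S\times\mathcal S$. Hence $P(h,\cdot)\ge\eta\,\mathsf m(\cdot)$ for $h\in\mathcal S$, where $\mathsf m$ is uniform on $\mathcal S$ and $\eta\in(0,1)$.

Apply the splitting construction of Nummelin (1978). Whenever $H_t\in\mathcal S$, with probability $\eta$ end the cycle at $t$ and draw $H_{t+1}$ from $\mathsf m$. Otherwise use the residual kernel. The cycles of $\{H_t\}$ are independent, and they are identically distributed after the initial one. The same holds for $\{Y_t\}$, because the $\epsilon_{Yt}$ are i.i.d. and independent of the split chain.

*Cycle lengths.* Let $P_0(h,\cdot)=P(h,\cdot)-\eta I_{\mathcal S}(h)\mathsf m(\cdot)$ be the kernel of a step without regeneration, and let $a=2b_0/\eta$. On $\mathcal S$,
$$P_0(\mathcal V+a)\le\alpha\mathcal V+(1-\eta/2)a .$$
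Off $\mathcal S$, since $\mathcal V\ge1$,
$$P_0(\mathcal V+a)\le\alpha\mathcal V+a\le\frac{\alpha+a}{1+a}(\mathcal V+a).$$
So $P_0(\mathcal V+a)\le\alpha_1(\mathcal V+a)$ everywhere, for some $\alpha_1<1$. The length $L$ of the first cycle therefore satisfies $\Pr(L>t)\le\alpha_1^t\,\mathbb E(\mathcal V(H_0)+a)$.

*Cycle moments.* Start the chain from its given initial law for $b=0$, and from $\mathsf m$ for $b=1$. With $1/k'=1/k-1/k_0$, the inequalities of Minkowski and Hölder give
$$\|V_{bl}\|_{L_k}\le\sum_{t\ge0}\|d_l(Y_t)\|_{L_{k_0}}\,\big\|L^{1/2}I(L>t)\big\|_{L_{k'}} .$$
By A.1(iii) and the drift inequality, the first factor is at most a constant times $c_l$, uniformly in $t$. The second factor is summable because $L$ has a geometric tail. Averaging over $l$ finishes the proof. ∎
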